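# Conditioning Without Densities: Sharp Rates for Generic Observations and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning is a discontinuous operation on probability measures, and the usual rates for learning it from samples assume that the conditional law depends regularly on the observation. We show that this assumption can be dropped when the observation is generic. Let $(X,Y)\in\mathbb R^m\times\mathbb R^r$ have an Ahlfors regular law of dimension $0<s<m+r$, possibly fractal, and observe $Y+AX$, where $A$ is a Gaussian matrix of arbitrarily small variance. We determine the minimax rate for estimating the conditional law of $X$ in Wasserstein distance from $n$ samples, up to constants independent of $m$. The rate is $n^{-\min(1,\gamma)/s}$, with an extra factor $\log n$ when $\gamma=1$, where $\gamma=(s-r)/2$ for $s\ge r$ and $\gamma=r-s$ for $s\le r$. Thus conditioning can be learned at a polynomial rate in every dimension except $s=r$, where it cannot be learned uniformly at all. One softmax attention head attains the rate, with a bandwidth rule that does not use $s$. The same threshold governs stability: on average over $A$, conditioning is Hölder continuous in Wasserstein distance when $s\ne r$ and discontinuous when $s=r$.

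## 1 Introduction

Prediction and Bayesian inference both require the law of a state $X$ given an observation $Y=y$. Tsimpos, Calvello, Belhadji and Nelsen [24] proposed to amortize this task by approximating the single operator

$$(\rho,y)\mapsto\rho(\cdot\mid y)$$

over many joint laws $\rho$. They proved that it is continuous, and approximable by neural operators, on classes of densities whose marginals are bounded below. They also gave a two-atom example in which it is discontinuous for weak convergence. Their paper ends by asking what can be done in high dimension, from samples, and for discrete or singular measures.

These questions are linked. A sample approximates its law only weakly, so learning from samples calls for some form of weak continuity. High-dimensional laws are often tractable because they are singular, being carried by a manifold, an attractor or the graph of a forward map.

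The standard counterexamples to continuity align the fine structure of the measure with the level sets of the observation. We therefore ask what happens when the observation is perturbed by a small random linear map. The answer depends on how the dimension $s$ of the law compares with the number $r$ of observed coordinates: *the perturbation makes conditioning stable and learnable exactly when $s\ne r$.*

**Contributions.**

- **Sharp rates from samples.** We find the minimax rate for conditioning Ahlfors regular measures, including logarithms, for every $0<s<m+r$. No density is assumed, and no continuity of $y\mapsto\rho(\cdot\mid y)$.
- **One operator for all dimensions.** A single attention head attains all of these rates, with constants independent of the ambient state dimension $m$.
- **Beyond regularity.** One-sided dimension bounds already give polynomial rates. For $s>r$, conditional expectations of bounded measurable functions have minimax rate $n^{-(s-r)/(2s)}$, whose exponent improves as $s$ grows.
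- **Continuity for singular measures.** We prove Hölder stability in Wasserstein distance for $s\ne r$, discrete measures included, and discontinuity for $s=r$. Without the perturbation, continuity and uniform learnability fail for every $s>0$.

**Significance and related work.** The results answer the questions of [24] on samples and singular measures for regular laws and generic observations. In this setting they also replace the ambient dimension by the intrinsic one.

*Estimation of conditional laws.* Local averaging is consistent for every law [22], but rates need assumptions. They are known for Lipschitz conditional kernels [2, 5], for smooth densities [7], and, in minimax form, for smooth conditional densities on smoothly varying manifolds [23]. For densities bounded above and below and $m\ge2$, our upper bound has the same order as that of Bénézet, Cheng and Jaimungal [5], without their Lipschitz assumption. Their bound holds for each query, whereas ours is averaged over the query and the perturbation.

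*Continuity and operators on measures.* Universality theorems for transformers on measures [10, 11] concern continuous targets. Weak convergence is known to control conditional laws under equicontinuity or smoothness hypotheses on the kernels [6, 9]. Here the control comes from dimension alone.

*Projections of fractal measures.* Generic projections are absolutely continuous when $s>r$ [14, 16, 17] and almost surely injective when $s<r$ [1, 3]. Both of our exponents have precedents. Generic projections have Sobolev regularity of every order below $(s-r)/2$ [19], and we use Kaufman's energy method, which underlies that fact. The exponent $r-s$ appears in a conjecture of Schroer, Sauer, Ott and Yorke [20] on prediction from time delays with unlimited data. Barański, Gutman and Śpiewak [4] proved its upper bound in terms of box dimension, with an arbitrarily small loss in the exponent. To our knowledge, the minimax rates, their attainment by one operator, and the Hölder stability for $s>r$ are new.

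Our notion of genericity follows prevalence [12] and smoothed analysis [21]. The lower bound uses randomly translated Cantor sets, as in [13]. That Cantor sets can force a full logarithm at a borderline exponent is known for empirical measures [15].

**Organization.** Section 2 sets up the problem. Section 3 states the rates, and Section 4 the continuity results. Section 5 discusses limitations and open questions. All proofs are in the appendices.

## 2 Formulation

Let $m,r\ge1$ and let $\mathbb B$ be the closed unit ball of $\mathbb R^m\times\mathbb R^r$. We write $z=(x,y)$, and $Z=(X,Y)$ for a random point with law $\rho$ on $\mathbb B$. Balls $B(z,t)$ are closed, and $W_p$ is the $p$-Wasserstein distance.

### 2.1 Regular measures

**Definition 2.1 (Ahlfors regularity).** For $s\ge0$ and $\Lambda\ge1$, let $\mathcal R_s(\Lambda)$ be the set of probability measures $\rho$ on $\mathbb B$ such that

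$$\Lambda^{-1}t^s\le\rho(B(z,t))\le\Lambda t^s\qquad\text{for all }z\in\operatorname{supp}\rho\text{ and }0<t\le1.$$

Examples include measurable densities bounded above and below on a convex body or compact submanifold, and natural measures on self-similar sets with the open set condition. If $X$ has a regular law and $G$ is Lipschitz, then $(X,G(X))$ has a regular law after rescaling, so noiseless inverse problems are covered. Finitely supported measures give $s=0$.

### 2.2 Generic observations

Fix $\sigma\in(0,1]$. Let $A$ be an $r\times m$ matrix with independent $\mathcal N(0,\sigma^2)$ entries, drawn once and independently of everything else. Define

$$\pi(x,y)=\pi_A(x,y):=y+Ax.$$

Let $\rho_A$ be the law of the sheared pair $(X,\pi Z)$, and $\rho_A(\cdot\mid y)$ the conditional law of $X$ given $\pi Z=y$. The shear is an invertible linear map. It adds no observation noise, and a singular law remains singular.

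The error of a kernel $\kappa$ from $\mathbb R^r$ to $\mathbb R^m$ is

$$\operatorname{Err}(\rho_A,\kappa):=\int W_1\big(\rho_A(\cdot\mid y),\kappa(y)\big)\,(\pi\rho)(dy),$$

where $\pi\rho$ is the law of $\pi Z$. Given independent $Z_1,\dots,Z_n\sim\rho$, an *estimator* is a kernel depending measurably on $A$ and the pairs $(X_i,\pi Z_i)$. We write $\rho^n$ for the empirical measure of the $Z_i$ and $\rho^n_A$ for that of the pairs.

### 2.3 The attention operator

For a probability measure $\nu$ on $\mathbb R^m\times\mathbb R^r$ and $h>0$, define

$$\Psi_h(\nu)(y):=\frac{\int\delta_{x'}\,e^{-|y-y'|^2/2h^2}\,\nu(dx',dy')}{\int e^{-|y-y'|^2/2h^2}\,\nu(dx',dy')}.$$

This is one softmax attention head with query $h^{-2}(y,1)$ and keys $(y',-|y'|^2/2)$. On empirical measures it is the Nadaraya–Watson rule [18, 26]. It is also the Gaussian mollification formula of [24, Section 4.2], with smoothing in $y$ only.

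## 3 Main results

The rates are expressed through one function. For $0<h\le1$, set

$$\gamma:=\begin{cases}(s-r)/2,&s\ge r,\\ r-s,&s\le r,\end{cases}\qquad\qquad \omega(h):=h+\int_h^1(h/t)^\gamma\,dt.$$

Its order is $h^\gamma$ for $\gamma<1$, $h\log(e/h)$ for $\gamma=1$, and $h$ for $\gamma>1$. Unless stated otherwise, constants $c,C>0$ depend only on $(s,r,\sigma,\Lambda)$, and expectations are over $A$ and the sample.

### 3.1 The minimax rate

**Theorem 3.1 (Conditioning from samples).** Let $s>0$, $n\ge1$ and $h_n:=n^{-1/s}$. For every $m$ and $\Lambda$,

$$\sup_{\rho\in\mathcal R_s(\Lambda)}\mathbb E\operatorname{Err}\big(\rho_A,\Psi_{h_n}(\rho^n_A)\big)\le C\,\omega(h_n).$$

There is $\Lambda_0=\Lambda_0(s,r)$ such that, if $m+r>s$ and $\Lambda\ge\Lambda_0$, every estimator $\hat\kappa$ satisfies

$$\sup_{\rho\in\mathcal R_s(\Lambda)}\mathbb E\operatorname{Err}(\rho_A,\hat\kappa)\ge c\,\omega(h_n).$$

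For $n\ge2$ this gives seven regimes.

| Dimension of the law | Order of the minimax error |
|---|---|
| $s<r-1$ | $n^{-1/s}$ |
| $s=r-1$ | $n^{-1/s}\log n$ |
| $r-1<s<r$ | $n^{-(r-s)/s}$ |
| $s=r$ | $1$ |
| $r<s<r+2$ | $n^{-(s-r)/(2s)}$ |
| $s=r+2$ | $n^{-1/s}\log n$ |
| $s>r+2$ | $n^{-1/s}$ |

For $s>2$, the distance $W_1(\rho,\rho^n)$ is itself of order $n^{-1/s}$ [8, 27]. In the first and last regimes, conditioning then loses nothing relative to the error of its input. The difficulty is also not monotone in $r$. Adding one observed coordinate can destroy uniform learnability, and adding another restores it.

The proof rests on the following picture. The sample resolves $\rho$ down to cells of size $h_n$, and a typical fiber of $\pi$ meets about $h_n^{r-s}$ distant cells. If $s>r$, there are many such cells, and their unknown contents average out with relative error $h_n^{(s-r)/2}$. If $s<r$, ambiguity occurs with probability $h_n^{r-s}$. If $s=r$, neither effect helps. Repeating the count inside a ball of radius $t$ gives $(h_n/t)^\gamma$, and $\omega$ adds up the transport costs over all scales.

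### 3.2 Uniform approximation and adaptation

With exact input, the same head approximates conditioning uniformly over the class. Its size does not depend on the accuracy.

**Theorem 3.2 (Uniform approximation).** For $s\ge0$, $\rho\in\mathcal R_s(\Lambda)$ and $0<h\le1$,

$$\mathbb E\operatorname{Err}\big(\rho_A,\Psi_h(\rho_A)\big)\le C\,\omega(h).$$

The bandwidth can be chosen without knowing $s$ or $\Lambda$. Take a second independent sample of size $n\ge3$ and undo the shear, obtaining $Z'_1,\dots,Z'_n\sim\rho$. Let $\hat h$ be the $n$th smallest of the distances $|Z'_i-Z'_j|$, $i<j$, capped at $1$.

**Theorem 3.3 (Adaptation).** For every $s>0$, $\Lambda\ge1$ and $\rho\in\mathcal R_s(\Lambda)$,

$$\mathbb E\operatorname{Err}\big(\rho_A,\Psi_{\hat h}(\rho^n_A)\big)\le C\,\omega(n^{-1/s}).$$

**Remark 3.4 (Noisy observations).** Let $s>r$, and suppose the query is $\pi Z$ plus independent $\mathcal N(0,\tau^2I)$ noise. Then $\Psi_h(\rho^n_A)$ with $h^2=\tau^2+h_n^2$ estimates the posterior with expected error at most $C\omega(h_n)$, uniformly in $\tau\ge0$. So importance sampling with the likelihood variance inflated by $n^{-2/s}$ stays accurate as the noise vanishes.

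### 3.3 Beyond Ahlfors regularity

Above the critical dimension, it is enough to bound the correlation integral:

$$(\rho\otimes\rho)\{|z-w|\le t\}\le\Lambda t^s\qquad\text{for all }t>0.\tag{3.1}$$

This holds on $\mathcal R_s(\Lambda)$ and also allows multifractal measures. Let $g_u$ be the density of $\mathcal N(0,uI_r)$. For $s>r$, put $k:=\lfloor(s-r)/4\rfloor+1$. For a Borel function $\varphi:\mathbb R^m\to[-1,1]$, define

$$H:=\sum_{j=1}^k(-1)^{j+1}\binom kj g_{jh_n^2},\qquad \hat\varphi(y):=\frac{\sum_iH(y-\pi Z_i)\varphi(X_i)}{\sum_iH(y-\pi Z_i)}.$$

We clip $\hat\varphi$ to $[-1,1]$ and set it to $0$ if the denominator is not positive.

**Theorem 3.5 (Conditional expectations).** Let $s>r$ and let $\rho$ be a probability measure on $\mathbb B$ satisfying (3.1). Then

$$\mathbb E\int\Big|\hat\varphi(y)-\int\varphi\,d\rho_A(\cdot\mid y)\Big|\,(\pi\rho)(dy)\le C\,m^{r/4}\,n^{-(s-r)/(2s)}.$$

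On $\mathcal R_s(\Lambda)$ the factor $m^{r/4}$ can be omitted. If $m+r>s$ and $\Lambda\ge\Lambda_0$, there is a fixed $\varphi$ for which every estimator has worst-case error at least $c\,n^{-(s-r)/(2s)}$ on $\mathcal R_s(\Lambda)$.

Below the critical dimension, a covering bound is enough for a polynomial rate.

**Proposition 3.6 (Small supports).** Let $0\le s<r$, and let $\rho$ be a probability measure on $\mathbb B$ whose support is covered by at most $\Lambda t^{-s}$ balls of radius $t$ for every $t\le1$. Then for $0<h\le1$,

$$\mathbb E\operatorname{Err}\big(\rho_A,\Psi_h(\rho_A^n)\big)\le C\Big(h^{(r-s)/(r+1)}+\frac1{nh^s}\Big).$$

## 4 Continuity of conditioning

### 4.1 Stability results

Two laws may have mutually singular $y$-marginals, in which case their conditionals cannot be compared at the same query. The usual remedy is the adapted Wasserstein distance [2]. We use the version

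$$AW(\nu,\nu'):=\inf_\Gamma\int\Big[\min(1,|y-y'|)+W_1\big(\nu(\cdot\mid y),\nu'(\cdot\mid y')\big)\Big]\,\Gamma(dy,dy'),$$

where $\Gamma$ ranges over couplings of the $y$-marginals. For $s>r$ the marginals have densities for almost every $A$, and we also compare at the same query. We then set a conditional equal to $\delta_0$ where its marginal density vanishes.

**Theorem 4.1 (Continuity away from the critical dimension).**

(a) *Let $0\le s<r$ and $\rho,\rho'\in\mathcal R_s(\Lambda)$. For almost every $A$, almost all conditionals of $\rho_A$ are Dirac masses, and*
$$\mathbb E\,AW(\rho_A,\rho'_A)\le C\,W_1(\rho,\rho').$$

(b) *Let $s>r$, and let $\beta\in(0,1)$ satisfy $\beta\le(s-r)/2$. For $\rho,\rho'\in\mathcal R_s(\Lambda)$,*
$$\mathbb E\operatorname{Err}\big(\rho_A,\rho'_A(\cdot\mid\cdot)\big)+\mathbb E\,AW(\rho_A,\rho'_A)\le C_\beta\,W_2(\rho,\rho')^\beta.$$
*If $m+r>s$ and $\Lambda\ge\Lambda_0$, there are arbitrarily small $h$ and pairs with $W_2(\rho,\rho')\le2h$ for which the first term is at least $c\,\omega(h)$.*

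(c) *Let $s=r$ and $\Lambda\ge\Lambda_0$. There are $\rho^{(l)},\rho\in\mathcal R_r(\Lambda)$ with $W_2(\rho^{(l)},\rho)\to0$ and $AW(\rho^{(l)}_A,\rho_A)\ge c$ for all $l$ and all $\|A\|\le1$.*

Part (a) follows from almost sure injectivity, which is known [1, 3] and which our estimates also give. Part (b) is the main assertion. Its proof bounds the expected $L^2$ distance between projected pieces of $\rho$ and $\rho'$ by a second difference of a Riesz-type kernel along an optimal coupling. For $r<s<r+2$, the exponent $(s-r)/2$ is optimal for the comparison at the same query.

After rescaling, the two-atom counterexample of [24] lies in $\mathcal R_0(2)$. By (a), a generic shear removes it.

### 4.2 Without the shear

**Proposition 4.2 (Genericity is needed).** Let $A=0$ and $0<s\le m+r$, and let $\Lambda$ be large in terms of $(s,m,r)$. The minimax error over $\mathcal R_s(\Lambda)$ is bounded below by a positive constant independent of $n$. Moreover, convergence in $W_2$ within $\mathcal R_s(\Lambda)$ does not imply convergence in $AW$.

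## 5 Discussion

For a generic observation, the gap between $s$ and $r$ plays the role that smoothness plays in the classical theory. It decides whether conditioning is continuous, and it fixes the optimal rate from samples. A single attention head is enough to reach that rate.

The guarantees concern the perturbed observation $Y+AX$ and hold on average over $A$. By Proposition 4.2, they cannot hold for every $A$. The constants are independent of $m$, but they depend on $s$ and $r$, and those in the upper bounds grow polynomially in $1/\sigma$. At the endpoint $s=m+r$ we prove only the upper bound of Theorem 3.1.

**Open questions.**

1. *Multifractal laws.* What is the sharp Wasserstein rate when the local dimension varies, in particular when it takes values on both sides of $r$?
2. *Structured perturbations.* Do the same rates hold for time-delay observations, where only one scalar observable can be perturbed?
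3. *Repeated conditioning.* Each exact observation lowers the dimension of the posterior. How should a filter pass through the critical dimension?

## Appendix A. Notation and tools

We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to the constants allowed in Section 3. Absolutely continuous measures on $\mathbb R^r$ are identified with their densities. The norm $\|\cdot\|_1$ also denotes total variation, and $|O|$ is the Lebesgue measure of a set $O$.

The conditional law of $Z$ given $\pi Z=y$ is $P_y$, and its $x$-marginal is $\rho_A(\cdot\mid y)$. Conditional laws and densities are chosen jointly measurable in all parameters.

Integrals of powers of $|z-w|$ are estimated by dyadic shells, using that the shell of radius $u$ has mass $\lesssim u^s$. For fixed $\lambda\in(0,1)$,

$$\sum_{j\ge0:\ \lambda^j\ge h}\lambda^j(h/\lambda^j)^\gamma\asymp\omega(h).\tag{A.1}$$

### A.1 Geometry

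Let $S$ be the support of a measure in $\mathcal R_s(\Lambda)$, or a union of two such supports. Let $T\subset S$ have diameter at most $6t$, with $t\le1$. Comparing the masses of disjoint balls shows that a $u$-separated subset of $T$ has $\lesssim(t/u)^s$ points for $u\le t$.

We use Dudley's inequality in the following form [25, Section 8.1]. If a centered Gaussian process on $T$ has increments with standard deviation at most $|z-z'|$, then its oscillation has $L^p$ norm at most $C_p(\operatorname{diam}T+\int_0^\infty\sqrt{\log N(T,u)}\,du)$, where $N(T,u)$ is the covering number. Applying this to each coordinate of $z\mapsto Ax$ gives

$$\mathbb E\,\big|\{y:\operatorname{dist}(y,\pi T)\le t\}\big|\lesssim t^r.\tag{A.2}$$

Fix $J\ge0$. For $0\le j\le J$, choose a maximal $2^{-j}$-separated subset $S_j$ of $\operatorname{supp}\rho$. Send $z\in\operatorname{supp}\rho$ to a nearest point $z_J\in S_J$, and each $z_j$ to a nearest point $z_{j-1}\in S_{j-1}$, breaking ties in a fixed order. The level sets of $z\mapsto z_j$ form a Borel partition $\mathcal D_j$ with $\lesssim2^{js}$ cells, each of diameter at most $4\cdot2^{-j}$.

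The next lemma is a conditional form of the multiscale bound in [8, 27].

**Lemma A.1 (Multiscale comparison).** Let $P_y$ and $P'_y$ be probability kernels on $\operatorname{supp}\rho$, and let $p,q$ be probability densities on $\mathbb R^r$. Put $p_Q(y)=P_y(Q)p(y)$ and $q_Q(y)=P'_y(Q)q(y)$. Then

$$\int W_1(P_y,P'_y)\,p(y)\,dy\lesssim2^{-J}+\sum_{j=0}^J2^{-j}\sum_{Q\in\mathcal D_j}\|p_Q-q_Q\|_1.$$

*Proof.* Let $f$ be 1-Lipschitz with $f(0)=0$, and write

$$f(z)=f(z_0)+\sum_{j=1}^J\big(f(z_j)-f(z_{j-1})\big)+\big(f(z)-f(z_J)\big).$$

The term of index $j$ is constant on cells of $\mathcal D_j$ and bounded by $2^{1-j}$. The remainder is bounded by $2^{-J}$. By duality,

$$W_1(P_y,P'_y)\lesssim2^{-J}+\sum_j2^{-j}\sum_{Q\in\mathcal D_j}|P_y(Q)-P'_y(Q)|.$$

Finally, $p\sum_Q|P_y(Q)-P'_y(Q)|\le\sum_Q|p_Q-q_Q|+|p-q|\le2\sum_Q|p_Q-q_Q|$. ∎

### A.2 Gaussian estimates

For $v=(v_x,v_y)$, the vector $\pi v$ has law $\mathcal N(v_y,\sigma^2|v_x|^2I)$. Hence, for $u>0$,

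$$\mathbb E\,g_u(\pi v)=F(u,v):=g_{u+\sigma^2|v_x|^2}(v_y).$$

Set $g_0(w)=0$ for $w\ne0$. Then $(u,w)\mapsto g_u(w)$ is smooth on $([0,\infty)\times\mathbb R^r)\setminus\{0\}$, and $g_{\lambda^2u}(\lambda w)=\lambda^{-r}g_u(w)$. We also have $u+\sigma^2|v_x|^2+|v_y|^2\ge\sigma^2|v|^2$. Homogeneity and the chain rule therefore give, for $u\ge0$, $v\ne0$ and each fixed $l\ge0$,

$$|\partial_u^lF(u,v)|\lesssim|v|^{-r-2l},\qquad\|\nabla_v^2F(0,v)\|_{\rm op}\lesssim|v|^{-r-2}.\tag{A.3}$$

The constants do not depend on $m$. Write $G_hf:=f*g_{h^2}$.

**Lemma A.2 (Energy).** Let $\mu$ be a finite signed measure on $\mathbb B$ with $\iint|z-w|^{-r}d|\mu|\,d|\mu|<\infty$. Then $\pi\mu\in L^2$ almost surely, and

$$\mathbb E\|\pi\mu\|_2^2=\iint F(0,z-w)\,d\mu\,d\mu.$$

For each fixed $k\ge1$,

$$\mathbb E\|(I-G_h)^k\pi\mu\|_2^2\lesssim\iint|z-w|^{-r}\min\Big(1,\frac h{|z-w|}\Big)^{4k}d|\mu|\,d|\mu|.$$

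*Proof.* For $u>0$ and $k\ge0$, the semigroup property of $g_u$ gives

$$\mathbb E\|(I-G_h)^k(\pi\mu*g_u)\|_2^2=\iint\sum_{j=0}^{2k}(-1)^j\binom{2k}jF(2u+jh^2,z-w)\,d\mu\,d\mu.$$

Let $u\downarrow0$. Use Plancherel's theorem and monotone convergence on the left, and (A.3) and dominated convergence on the right. The case $k=0$ gives the first assertion. For $k\ge1$, the sum is a finite difference of order $2k$ with step $h^2$. By (A.3), its absolute value is both $\lesssim|z-w|^{-r}$ and $\lesssim h^{4k}|z-w|^{-r-4k}$. ∎

**Lemma A.3 (A near point against a far point).** If $v\ne0$ and $|v'|\le\eta/2$, then

$$\mathbb E\exp\Big(\frac{|\pi v'|^2-|\pi v|^2}{2\eta^2}\Big)\lesssim\Big(\frac\eta{|v|}\Big)^r.$$

*Proof.* Choose orthonormal $e,e'\in\mathbb R^m$ with $v_x\in\mathbb Re$ and $v'_x\in\operatorname{span}(e,e')$, taking $e'=0$ if $m=1$. By Cauchy–Schwarz,

$$|\pi v'|^2/2\eta^2\le(1+|Ae|^2+|Ae'|^2)/8.$$

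The vectors $Ae$ and $Ae'$ are independent, and $\pi v$ is a function of $Ae$. Since $\sigma\le1$, we have $e^{|w|^2/8}g_{\sigma^2}(w)\le2^rg_{4\sigma^2}(w)$. So the expectation is at most a constant times $\mathbb Ee^{-|\pi v|^2/2\eta^2}$, computed with $2\sigma$ in place of $\sigma$. The latter equals $g_{\eta^2+4\sigma^2|v_x|^2}(v_y)/g_{\eta^2}(0)\lesssim\eta^r|v|^{-r}$. ∎

## Appendix B. Proofs for Section 3: Main results

### B.1 Upper bounds

When $s=r$ we have $\omega\equiv1$, and the upper bounds are trivial. For the other cases, put $\rho^\infty:=\rho$.

**Proposition B.1.** Let $\rho\in\mathcal R_s(\Lambda)$ and $0<h\le\ell\le1$. Assume either that $s>0$ and $1\le n\ell^s\lesssim1$, or that $n=\infty$ and $h=\ell$. Then

$$\mathbb E\operatorname{Err}\big(\rho_A,\Psi_h(\rho_A^n)\big)\lesssim\begin{cases}\omega(\ell)(\ell/h)^{r/2},&s>r,\\ \omega(\ell),&s<r.\end{cases}$$

*Proof for $s>r$.* Choose $J$ with $2^{-J-1}<\ell\le2^{-J}$. Fix $j\le J$ and put $t=2^{-j}$. For $Q\in\mathcal D_j$, let

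$$p_Q=\pi(\rho|_Q),\qquad q_Q=\pi(\rho^n|_Q)*g_{h^2}.$$

Given $A$, the function $q_Q$ has mean $G_hp_Q$ and integrated variance $\lesssim\rho(Q)/(nh^r)$. Lemma A.2 with $k=1$ gives

$$\sum_Q\mathbb E\|p_Q-q_Q\|_2^2\lesssim\iint_{|z-w|\le4t}|z-w|^{-r}\min\Big(1,\frac\ell{|z-w|}\Big)^4d\rho\,d\rho+\frac1{nh^r}.$$

Recall that $s-r=2\gamma$. If $\gamma\le3/2$, dyadic shells show that the integral is $\lesssim\ell^{2\gamma}$. If $\gamma>3/2$, the inequality $\min(1,u)^4\le u^3$ shows that it is $\lesssim\ell^3t^{2\gamma-3}$. Also $1/(nh^r)\le\ell^{2\gamma}(\ell/h)^r$. With $\gamma'=\min(\gamma,3/2)$, we obtain

$$\sum_Q\mathbb E\|p_Q-q_Q\|_2^2\lesssim t^{2\gamma}(\ell/t)^{2\gamma'}(\ell/h)^r.$$

Outside the $t$-neighborhood of $\pi Q$, the function $p_Q$ vanishes, and $q_Q$ has expected mass at most $\rho(Q)\,r h^2/t^2$ by Chebyshev's inequality. Inside it, we use Cauchy–Schwarz and (A.2). Thus

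$$\mathbb E\|p_Q-q_Q\|_1\lesssim t^{r/2}\big(\mathbb E\|p_Q-q_Q\|_2^2\big)^{1/2}+\rho(Q)(\ell/t)^2.$$

There are $\lesssim t^{-s}$ cells, so another application of Cauchy–Schwarz gives

$$\sum_Q\mathbb E\|p_Q-q_Q\|_1\lesssim(\ell/t)^{\gamma'}(\ell/h)^{r/2}.$$

Apply Lemma A.1 with $p=\pi\rho$, $q=\pi\rho^n*g_{h^2}$ and $P'_y(dz)\propto g_{h^2}(y-\pi z)\rho^n(dz)$. The $x$-marginal of $P'_y$ is $\Psi_h(\rho^n_A)(y)$, and taking marginals does not increase $W_1$. Either $\gamma'=\gamma$ or both exceed $1$, so (A.1) completes the proof.

*Proof for $s<r$.* The product coupling gives

$$\operatorname{Err}(\rho_A,\kappa)\le\iint|x-x'|\,\kappa(\pi z)(dx')\,\rho(dz).\tag{B.1}$$

We bound the right side. Fix $z\in\operatorname{supp}\rho$.

First let $n<\infty$. Put $v_i=Z_i-z$, and let $w_i\propto e^{-|\pi v_i|^2/2h^2}$ be the attention weights at the query $\pi z$. Let $v_*$ be a shortest $v_i$, and put $\eta=\ell+2|v_*|\ge h$. Then

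$$w_i\le\min\Big(1,e^{(|\pi v_*|^2-|\pi v_i|^2)/2h^2}\Big)\le e^{(|\pi v_*|^2-|\pi v_i|^2)/2\eta^2}.$$

The $v_i$ are independent of $A$, so Lemma A.3 gives $\mathbb E_Aw_i\lesssim(\eta/|v_i|)^r$.

Let $\delta_i=\min_{l\ne i}|v_l|$, with $\delta_1=2$ if $n=1$. Then $|v_*|\le\delta_i$, and $\delta_i$ is independent of $v_i$. Regularity gives $\mathbb P(\delta_i>u)\le\exp(-(n-1)(u/2)^s/\Lambda)$ for $u\le2$. Hence $\mathbb E(\ell+2\delta_i)^r\lesssim\ell^r$, and

$$\mathbb E\sum_iw_i|v_i|\lesssim\ell+n\ell^r\int_{|z'-z|>\ell}|z'-z|^{1-r}\rho(dz')\lesssim\ell+\ell^\gamma\sum_{j\ge0:\ 2^{-j}\ge\ell}2^{-j(1-\gamma)}\lesssim\omega(\ell).\tag{B.2}$$

Now let $\nu$ be any probability measure with $\nu(B)>0$, where $B=B(z,h/2)$. By Cauchy–Schwarz,

$$\Big(\int e^{-|\pi(z'-z)|^2/2h^2}\nu(dz')\Big)^{-1}\le\nu(B)^{-2}\int_Be^{|\pi(z'-z)|^2/2h^2}\nu(dz').$$

Let $w(z')$ be the density, with respect to $\nu$, of the attention weights at the query $\pi z$. Lemma A.3 with $\eta=h$ gives

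$$\mathbb E_A\,w(z')\lesssim\nu(B)^{-1}\big(h/|z'-z|\big)^r.\tag{B.3}$$

For $\nu=\rho$ and $h=\ell$, this yields (B.2) with $\ell^{-s}$ in place of $n$, which settles the case $n=\infty$. ∎

Taking $h=\ell$ proves the upper bound of Theorem 3.1 and all of Theorem 3.2. In Remark 3.4, both $p_Q$ and $q_Q$ are convolved with $g_{\tau^2}$. This does not increase $\|p_Q-q_Q\|_1$, so the same proof applies.

**Proof of Theorem 3.3.** If the support is partitioned into $N\le n/3$ sets, at least $(n^2/N-n)/2\ge n$ pairs of sample points lie in a common set. The packing bound of Section A.1 therefore gives $\hat h\le\ell:=\min(1,C_1h_n)$ for a suitable constant $C_1\ge1$.

For $u<1$, Markov's inequality applied to the number of pairs within distance $u$ gives

$$\mathbb P(\hat h\le u)\le\Lambda nu^s/2\lesssim(u/\ell)^s.$$

Thus $\hat h>0$ almost surely, and $\mathbb E(\ell/\hat h)^{r/2}\lesssim1$ when $s>r$. Since $\hat h$ is independent of $A$ and of the first sample, Proposition B.1 applies conditionally on $\hat h$. ∎

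**Proof of the upper bound in Theorem 3.5.** Write $h=h_n$. For $\psi\in\{1,\varphi\}$, put $p_\psi=\pi(\psi\rho)$ and $q_\psi=H*\pi(\psi\rho^n)$. Convolution with $H$ is the operator $I-(I-G_h)^k$, and $4k>s-r$. Lemma A.2, (3.1) and dyadic shells give

$$\mathbb E\|p_\psi-q_\psi\|_2^2\lesssim h^{s-r}+(nh^r)^{-1}\asymp h^{2\gamma}.$$

Let $O$ be the 1-neighborhood of $\pi(\operatorname{supp}\rho)$. By Gaussian tail bounds, $|q_\psi|$ has mass $\lesssim h^\gamma$ outside $O$. Hence $\mathbb E\|p_\psi-q_\psi\|_1\lesssim(\mathbb E|O|)^{1/2}h^\gamma$. In general $\mathbb E|O|\lesssim\mathbb E(1+\|A\|)^r\lesssim m^{r/2}$. On $\mathcal R_s(\Lambda)$ we have $\mathbb E|O|\lesssim1$ by (A.2).

Considering separately the cases $q_1\ge p_1/2$ and $q_1<p_1/2$ gives

$$p_1\,|\hat\varphi-p_\varphi/p_1|\le4\big(|p_\varphi-q_\varphi|+|p_1-q_1|\big)$$

wherever $p_1>0$. Integrating in $y$ finishes the proof. ∎

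**Proof of Proposition 3.6.** Put $b(z)=\rho(B(z,h/2))$. Covering the support by balls of radius $h/4$ shows that $\int b^{-1}d\rho\lesssim h^{-s}$. If $N$ is binomial with parameters $n$ and $b$, then $\mathbb P(N=0)\le1/(nb)$ and $\mathbb E[n/N;\,N>0]\le2/b$.

Apply (B.3) with $\nu=\rho^n$ when $B(z,h/2)$ contains a sample point, and bound the error by $2$ otherwise. For every $t>0$, (B.1) then gives

$$\mathbb E\operatorname{Err}\lesssim t+h^{-s}/n+h^{-s}(h/t)^r.$$

Take $t=h^{(r-s)/(r+1)}$. ∎

### B.2 Lower bounds for $s\ne r$

We may assume $m\le\lfloor s\rfloor+1$. For larger $m$, place the construction in the first $\lfloor s\rfloor+1$ state coordinates, project the estimate onto them, and treat the remaining columns of $A$ as randomization of the estimator. Constants may therefore depend on $d:=m+r>s$.

We construct a random $\rho\in\mathcal R_s(\Lambda_0)$ whose law does not depend on $A$. We then bound the average error for each fixed $A$ with $\|A\|\le1/8$. This suffices, because that event has probability $\gtrsim1$. On it, $\|\pi\|\le2$.

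**Construction.** For an even integer $k$, put

$$b=k^d,\qquad\lambda=b^{-1/s},\qquad a=1/(4k\sqrt d).$$

Since $d>s$, we can fix $k$ so large that $\lambda\le a/10$. Let $e_1,\dots,e_b$ be the centered cubic grid in $\mathbb R^d$ with $k$ points per side and spacing $4a$. It lies in $B(0,1/2)$. Group its points into pairs of *partners*, adjacent along the first state coordinate.

The ball of level $0$ is $\mathbb B$. A ball $Q$ of level $j$ has center $c_Q$ and radius $\lambda^j$. Its $b$ children have radius $\lambda^{j+1}$ and centers

$$c_Q+\lambda^j\big(e_i+(0,U)\big).$$

Here each child has its own *shift* $U$, uniform on $B(0,a)\subset\mathbb R^r$, and all shifts are independent. Children are partners if their grid points are.

The children remain disjoint and contained in $Q$ when their radii are doubled. Let $\rho$ give mass $b^{-j}=\lambda^{js}$ to every ball of level $j$. For $z\in\operatorname{supp}\rho$, the ball $B(z,\lambda^j)$ meets only one ball of level $j$, and $B(z,2\lambda^j)$ contains it. So $\rho\in\mathcal R_s((2/\lambda)^s)$ for every value of the shifts.

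Let $n\ge0$ and $J\ge1$ satisfy $b^J\ge8n$, and put $h=\lambda^J$. Call the balls of level $J$ *leaves*. Generate the sample by choosing $n$ independent uniform infinite paths in the tree, independently of the shifts. From now on we condition on these paths. A leaf is *unseen* if no path passes through it.

Let $\mathcal G$ be generated by the estimator's randomization and by all shifts except those of strict descendants of unseen leaves. The estimate and all balls of level at most $J$ are $\mathcal G$-measurable. Given $\mathcal G$, the measures $\nu_L:=\pi(\rho|_L)$ of the unseen leaves are independent.

A ball $Q$ of level $j\in\{1,\dots,J\}$ is *good* if at least half the leaves of $Q$, and at least half the leaves of its partner $Q'$, are unseen. At most $2n/b^{J-j}\le b^j/4$ balls of level $j$ have more than half their leaves seen. Hence at least half the balls of level $j$ are good.

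**Lemma B.2 (One scale).** Let $Q$ be a good ball of radius $t=\lambda^j$. Let $V$ be a union of balls of level $j$, with fixed labels in the tree, that includes $Q$ but not $Q'$. For every $\mathcal G$-measurable function $\theta:\mathbb R^r\to[0,1]$,

$$\mathcal E:=\mathbb E\int|P_y(V)-\theta(y)|\,(\pi\rho)(dy)\gtrsim t^s(h/t)^\gamma.$$

*Proof.* Summing over all leaves, we have

$$\mathcal E=\mathbb E\Big\|\sum_L(\mathbf 1_{L\subset V}-\theta)\,\nu_L\Big\|_1.\tag{B.4}$$

In each regime we find nonnegative random functions $f_Q,f_{Q'}$ and numbers $\alpha,v>0$ such that

$$\mathcal E\gtrsim\mathbb E\int\min(f_Q,f_{Q'}),\qquad\mathbb E|\{f_Q\ge\alpha\}|\gtrsim v,\qquad\alpha v^2t^{-r}\gtrsim t^s(h/t)^\gamma.\tag{B.5}$$

The recentered function $f_Q(\pi c_Q+\cdot)$ will be supported in $B(0,2t)$ and will depend only on variables attached to strict descendants of $Q$. The same statements will hold for $Q'$.

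**Step 1. Counting overlaps.** Put $M=(t/h)^{s-r}$. Let $N(y)$ be the number of leaves $L\subset Q$ with $|y-\pi c_L|\le2h$. This function is supported in $B(\pi c_Q,2t)$, and $\int N\asymp Mt^r$.

If two distinct leaves have their last common ancestor at level $J-l$, then $\pi(c_L-c_{L'})$ contains an independent summand $\lambda^{J-l}U$. It therefore has norm at most $4h$ with probability $\lesssim\lambda^{lr}$. For each $L$ there are at most $\lambda^{-ls}$ such leaves $L'$. Hence

$$\mathbb E\int N^2\lesssim Mt^r\sum_{l=0}^{J-j}\lambda^{l(r-s)}\lesssim t^rM\max(1,M).\tag{B.6}$$

**Step 2. The case $s>r$.** Two independent uniform paths through a leaf have their last common ancestor at level $J+l$ with probability at most $\lambda^{ls}$. Given this, the difference of their projected endpoints has density $\lesssim(h\lambda^l)^{-r}$. Summing over $l\ge0$ gives $\mathbb E\|\nu_L*g_u\|_2^2\lesssim h^{2s-r}$, uniformly in $u>0$. So $\nu_L\in L^2$ almost surely, with the same bound.

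For each unseen leaf $L$, resample the shifts of its strict descendants to obtain $\nu'_L$, and put $D_L=\nu_L-\nu'_L$. This function is supported in $B(\pi c_L,2h)$.

The vector $\int(y-\pi c_L)D_L(y)\,dy$ equals $h^{s+1}b^{-1}(U-U')$ plus an independent centered vector, where $U$ and $U'$ are the two copies of the shift of one child of $L$. Its expected norm is thus $\gtrsim h^{s+1}$. It follows that $\mathbb E\|D_L\|_1\gtrsim h^s$.

Define

$$f_Q=\Big(\sum_{L\subset Q\text{ unseen}}D_L^2\Big)^{1/2}.$$

By (B.4) and the triangle inequality,

$$2\mathcal E\ge\mathbb E\Big\|\sum_{L\text{ unseen}}(\mathbf 1_{L\subset V}-\theta)D_L\Big\|_1.$$

Given $\mathcal G$, the $D_L$ are independent and symmetric. Inserting random signs and applying Khintchine's inequality at each $y$ gives

$$\mathcal E\gtrsim\mathbb E\int\big((1-\theta)^2f_Q^2+\theta^2f_{Q'}^2\big)^{1/2}\ge\tfrac12\,\mathbb E\int\min(f_Q,f_{Q'}).$$

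Put $\alpha_0=h^{s-r}\sqrt M$. Then $t^s=\alpha_0\sqrt M\,t^r$ and $\mathbb E\int f_Q^2\lesssim\alpha_0^2t^r$. Cauchy–Schwarz gives $\int\sqrt N\lesssim\sqrt M\,t^r$, and also $\sum_L|D_L|\le f_Q\sqrt N$, where the sum is over the unseen leaves of $Q$.

Since $Q$ is good, Hölder's inequality and (B.6) give, for every $\varepsilon>0$,

$$\begin{aligned}t^s\lesssim\mathbb E\int f_Q\sqrt N&\le\varepsilon\alpha_0\,\mathbb E\int\sqrt N+\Big(\mathbb E\int f_Q^2\Big)^{1/2}\Big(\mathbb E\int N^2\Big)^{1/4}\big(\mathbb E|\{f_Q\ge\varepsilon\alpha_0\}|\big)^{1/4}\\&\lesssim t^s\Big[\varepsilon+\big(t^{-r}\,\mathbb E|\{f_Q\ge\varepsilon\alpha_0\}|\big)^{1/4}\Big].\end{aligned}$$

For a small constant $\varepsilon$, this proves (B.5) with $\alpha=\varepsilon\alpha_0$ and $v=t^r$, because $\alpha_0t^r=t^sM^{-1/2}=t^s(h/t)^\gamma$.

**Step 3. The case $s<r$.** The set $\pi(\operatorname{supp}\rho)$ is Lebesgue null, since it is covered by $\lambda^{-is}$ balls of radius $2\lambda^i$ for every $i$. Let $Q_1$ and $Q_2$ be distinct balls of level $j$. The shift of $Q_1$ has a density, translates $\pi(\rho|_{Q_1})$, and does not affect $\pi(\rho|_{Q_2})$. By Fubini's theorem, these two measures are almost surely mutually singular. So (B.4) gives

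$$\mathcal E\ge\mathbb E\Big[\int(1-\theta)\,d\pi(\rho|_Q)+\int\theta\,d\pi(\rho|_{Q'})\Big].$$

Define

$$f_Q=\sum_{L\subset Q\text{ unseen}}\mathbb E[\nu_L\mid\mathcal G].$$

Averaging over the shifts of the children of $L$ shows that each summand has a density $\lesssim\alpha_0:=h^{s-r}$, supported in $B(\pi c_L,2h)$. Conditioning on $\mathcal G$ gives

$$\mathcal E\ge\mathbb E\int\big[(1-\theta)f_Q+\theta f_{Q'}\big]\ge\mathbb E\int\min(f_Q,f_{Q'}).$$

We have $f_Q\lesssim\alpha_0N$ and $\int f_Q\ge t^s/2=\alpha_0Mt^r/2$. Since $f_Q$ vanishes where $N=0$,

$$Mt^r\lesssim\varepsilon\,\mathbb E\int N+\Big(\mathbb E\int N^2\Big)^{1/2}\big(\mathbb E|\{f_Q\ge\varepsilon\alpha_0\}|\big)^{1/2}.$$

Now $M\le1$. For a small constant $\varepsilon$, (B.6) proves (B.5) with $\alpha=\varepsilon\alpha_0$ and $v=Mt^r$, because $\alpha_0M^2t^r=t^sM=t^s(h/t)^\gamma$.

**Step 4. Partners overlap.** Let $e$ be the first coordinate vector of $\mathbb R^m$. Then

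$$\pi(c_Q-c_{Q'})=\lambda^{j-1}\big(\pm4aAe+U_Q-U_{Q'}\big),\qquad|4aAe|\le a/2.$$

The density of $U_Q-U_{Q'}$ is bounded below on $B(0,3a/2)$. So $\pi(c_Q-c_{Q'})$ has density $\gtrsim t^{-r}$ on $B(0,a\lambda^{j-1})$, which contains $B(0,4t)$.

This vector and the two recentered functions are mutually independent. By Fubini's theorem,

$$\mathbb E|\{f_Q\ge\alpha\}\cap\{f_{Q'}\ge\alpha\}|\gtrsim t^{-r}v^2.$$

Together with (B.5), this proves the lemma. ∎

**Proof of the lower bound in Theorem 3.1 for $s\ne r$.** For a ball $Q$ of level $j\in\{1,\dots,J\}$, put

$$\chi_Q(z)=(\lambda^j-\operatorname{dist}(z,Q))_+.$$

Its gradient is supported in the shell between $Q$ and its double. These shells are disjoint over all balls and all levels, so every sum $\sum_Q\pm\chi_Q$ is 1-Lipschitz. Also $\int\chi_Q\,dP_y=\lambda^jP_y(Q)$.

The map $x\mapsto(x,y-Ax)$ is 2-Lipschitz and sends $\rho_A(\cdot\mid y)$ to $P_y$. Let $\hat P_y$ be the image of $\hat\kappa(y)$, and put $\theta_Q(y)=\lambda^{-j}\int\chi_Q\,d\hat P_y$. This is a $\mathcal G$-measurable function with values in $[0,1]$. Choosing the signs optimally gives

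$$2W_1\big(\rho_A(\cdot\mid y),\hat\kappa(y)\big)\ge\sum_{j=1}^J\lambda^j\sum_{Q\text{ of level }j}|P_y(Q)-\theta_Q(y)|.$$

Apply Lemma B.2 with $V=Q$ to the good balls, of which there are at least $\lambda^{-js}/2$ at level $j$. By (A.1),

$$\mathbb E\operatorname{Err}(\rho_A,\hat\kappa)\gtrsim\sum_{j=1}^J\lambda^j(h/\lambda^j)^\gamma\asymp\omega(h).\tag{B.7}$$

This holds for every $\mathcal G$-measurable kernel $\hat\kappa$. Taking the least admissible $J$ gives $h\asymp n^{-1/s}$. ∎

**Proof of the lower bound in Theorem 3.5.** Let $V$ be the union of the balls of level $1$ whose grid index along the first state coordinate is odd. The shifts act only on $y$, so on $\operatorname{supp}\rho$ we have $\mathbf 1_V(z)=\varphi(x)$ for a fixed indicator function $\varphi$. Some pair of partners of level $1$ is good, and exactly one of the two lies in $V$. Clip the estimate to $[0,1]$ and apply Lemma B.2 with $j=1$ and the least admissible $J$. The error is $\gtrsim h^\gamma\asymp n^{-(s-r)/(2s)}$. ∎

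### B.3 The critical dimension

Let $s=r$. Let $\xi$ be the uniform law on $[0,w]^r$, where $w=1/(2\sqrt r)$. With $e$ the first coordinate vector of $\mathbb R^m$, put

$$\mu_0=\delta_0\otimes\xi,\qquad\mu_1=\delta_{we/(2r)}\otimes\xi.$$

Fix a Lipschitz function $\varphi(x)\in[0,1]$ that equals $1$ on $\operatorname{supp}\mu_0$ and $0$ on $\operatorname{supp}\mu_1$.

Let $\|A\|\le1$. On $\operatorname{supp}\mu_0$ we have $\pi z=y$, so $\pi\mu_0=\xi$. The measure $\pi\mu_1$ is a translate of $\xi$. It agrees with $\xi$ on the intersection $\Omega$ of the two cubes, and $\xi(\Omega)\ge(1-1/(2r))^r\ge1/2$.

For $l\ge1$, group the dyadic subcubes of generation $l$ into $I=2^{rl-1}$ pairs of siblings. For $\epsilon\in\{\pm1\}^I$, let $f_\epsilon$ equal $\epsilon_i$ on one cube of the $i$th pair and $-\epsilon_i$ on the other. Define

$$\rho^\epsilon=\tfrac12\big(1+\tfrac12f_\epsilon(y)\big)\mu_0+\tfrac12\mu_1,\qquad\rho^0=\tfrac12(\mu_0+\mu_1).$$

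These measures belong to $\mathcal R_r(\Lambda_0)$ for some $\Lambda_0$ depending only on $r$. For almost every $y\in\Omega$,

$$\int\varphi\,d\rho^\epsilon_A(\cdot\mid y)=\frac{2+f_\epsilon(y)}{4+f_\epsilon(y)}\in\Big\{\frac13,\frac35\Big\},\qquad\int\varphi\,d\rho_A^0(\cdot\mid y)=\frac12.\tag{B.8}$$

Outside $\Omega$, these conditional means are $0$ or $1$.

**Proof of the lower bound in Theorem 3.1 for $s=r$.** Take $I\ge4n$ and draw $\epsilon$ uniformly. The likelihood depends only on the signs of pairs that contain a sample point from $\operatorname{supp}\mu_0$. The other pairs have total $\xi$-measure at least $3/4$, and their signs remain uniform given the sample.

Their union meets $\Omega$ in a set of $\xi$-measure at least $1/4$. On this set $\pi\rho^\epsilon\ge\frac34\xi$, and any estimate of the first conditional mean in (B.8) has posterior expected error at least $2/15$. Hence

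$$\mathbb E\operatorname{Err}(\rho^\epsilon_A,\hat\kappa)\ge\frac1{40\operatorname{Lip}(\varphi)}$$

whenever $\|A\|\le1$. The construction uses only the first column of $A$, so it is enough that this column has norm at most $1$. That event has probability $\gtrsim1$. ∎

## Appendix C. Proofs for Section 4: Continuity of conditioning

**Proof of Theorem 4.1(a).** Given $(A,\pi Z)$, draw $\hat X\sim\Psi_h(\rho_A)(\pi Z)$ and $\tilde X\sim\rho_A(\cdot\mid\pi Z)$, independently of each other and of $X$. The proof of Proposition B.1 bounds the right side of (B.1). Thus

$$\mathbb E|X-\tilde X|\le2\,\mathbb E|X-\hat X|\lesssim\omega(h).$$

Letting $h\to0$ shows that $\rho_A(\cdot\mid\pi Z)=\delta_X$ almost surely. The same holds for $\rho'$.

Let $(Z,Z')$ be an optimal coupling for $W_1$, independent of $A$. The coupling $(\pi Z,\pi Z')$ gives

$$\mathbb E\,AW(\rho_A,\rho'_A)\le\mathbb E|\pi(Z-Z')|+\mathbb E|X-X'|\le(2+\sqrt r)\,W_1(\rho,\rho').\qquad∎$$

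**Proof of Theorem 4.1(b).** Constants in this proof may depend on $\beta$. We may assume that $h:=W_2(\rho,\rho')$ lies in $(0,1]$. Let $(Z,Z')\sim\Gamma$ be an optimal coupling, independent of $A$. Put $p=\pi\rho$ and $q=\pi\rho'$, which are densities by Lemma A.2.

Let $P'_y$ and $P''_y$ be the conditional laws of $Z$ and $Z'$, respectively, given $\pi Z'=y$. We apply Lemma A.1 to $P_y$ and $P'_y$, with $2^{-J-1}<h\le2^{-J}$. Here $p_Q$ and $q_Q$ are the densities of $\pi Z$ and $\pi Z'$ on the event $\{Z\in Q\}$.

Fix $j\le J$ and $t=2^{-j}$. For $Q\in\mathcal D_j$, let $\Gamma_Q$ be the restriction of $\Gamma$ to $\{z\in Q,\ |z-z'|\le t\}$, with marginals $\mu_Q$ and $\mu'_Q$. By Chebyshev's inequality,

$$\sum_Q\|p_Q-q_Q\|_1\le\sum_Q\|\pi(\mu_Q-\mu'_Q)\|_1+2(h/t)^2.\tag{C.1}$$

The kernel $K=F(0,\cdot)$ is even and nonnegative. Lemma A.2 gives

$$\mathbb E\|\pi(\mu_Q-\mu'_Q)\|_2^2=\iint\Delta\;\Gamma_Q(dz,dz')\,\Gamma_Q(dw,dw'),$$

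where

$$\Delta=K(z-w)-K(z'-w)-K(z-w')+K(z'-w').$$

By symmetry, the integral is at most twice the integral of $\Delta_+$ over the region $|w-w'|\le u$, where $u:=|z-z'|\le t$. On this region there are two cases.

- If $|z-w|>4u$, then $\Delta$ is a mixed second difference of $K$ over points of norm at least $|z-w|/2$. By (A.3), $|\Delta|\lesssim u^2|z-w|^{-r-2}$.
- If $|z-w|\le4u$, then $|z'-w'|\le6u$ and $\Delta\le K(z-w)+K(z'-w')$.

Integrate over $(w,w')$, using the regularity of both $\rho$ and $\rho'$. Since $|z-w|\le4t$, the result is

$$\lesssim u^2\sum_{i:\ u<2^{-i}\le4t}2^{-i(2\gamma-2)}+u^{2\gamma}\lesssim t^{2\gamma-2\beta}u^{2\beta},$$

where the last step uses $\beta\le\gamma$ and $\beta<1$. Since $\mathbb E|Z-Z'|^{2\beta}\le h^{2\beta}$, we obtain

$$\sum_Q\mathbb E\|\pi(\mu_Q-\mu'_Q)\|_2^2\lesssim t^{2\gamma}(h/t)^{2\beta}.$$

Both $\mu_Q$ and $\mu'_Q$ are carried by a subset of $\operatorname{supp}\rho\cup\operatorname{supp}\rho'$ of diameter at most $6t$. As in Proposition B.1, we use (A.2) and Cauchy–Schwarz over the $\lesssim t^{-s}$ cells. With (C.1), this gives

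$$\sum_Q\mathbb E\|p_Q-q_Q\|_1\lesssim(h/t)^\beta.$$

The case $j=0$ shows that $\mathbb E\|p-q\|_1\lesssim h^\beta$. Since $\beta<1$, Lemma A.1 shows that $\mathbb E\int W_1(P_y,P'_y)\,p(y)\,dy\lesssim h^\beta$.

The conditional law of $(Z,Z')$ given $\pi Z'=y$ couples $P'_y$ and $P''_y$. Hence

$$\int W_1(P'_y,P''_y)\,q(y)\,dy\le\mathbb E|Z-Z'|\le h.$$

Replacing $q$ by $p$ costs at most $2\|p-q\|_1$. Taking $x$-marginals now bounds the first term in (b). A maximal coupling of $p$ and $q$ gives

$$AW(\rho_A,\rho'_A)\le\operatorname{Err}\big(\rho_A,\rho'_A(\cdot\mid\cdot)\big)+\tfrac32\|p-q\|_1,$$

which bounds the second.

For sharpness, use Section B.2 with $n=0$ and any $J$, and put $h=\lambda^J$. Obtain $\rho'$ from $\rho$ by resampling all shifts at levels greater than $J$, and include the new shifts in $\mathcal G$. The two measures give equal mass to each leaf, so $W_2(\rho,\rho')\le2h$. The kernel $\rho'_A(\cdot\mid\cdot)$ is $\mathcal G$-measurable, so (B.7) applies to it. After integrating over $A$, some realization of $(\rho,\rho')$ has expected error $\gtrsim\omega(h)$. ∎

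**Proof of Theorem 4.1(c).** In Section B.3, let $\rho=\rho^0$ and let $\rho^{(l)}$ be any $\rho^\epsilon$ of generation $l$. Mass needs to move only between siblings, so $W_2(\rho^{(l)},\rho)\to0$.

By (B.8), the conditional mean of $\varphi$ under $\rho_A$ equals $1/2$ with probability at least $1/2$. Under $\rho^{(l)}_A$ it lies in $\{0,\frac13,\frac35,1\}$ almost surely. Every coupling of the marginals therefore has cost at least $1/(20\operatorname{Lip}(\varphi))$. ∎

**Proof of Proposition 4.2.** Put $d=m+r$ and $w=1/(4\sqrt d)$. On $[0,w]$, take the natural measure of the symmetric two-piece Cantor set with ratio $2^{-d/s}$. It has dimension $s/d$, and it is the uniform law if $s=d$. Let $\mu_0$ be the product of $d$ copies, and let $\mu_1$ be its translate by $2w$ along the first state coordinate.

Both measures are $s$-regular and supported in $\mathbb B$. A Lipschitz function $\varphi(x)$ separates their supports, and they have the same $y$-marginal $\xi$. Since $A=0$, we have $\pi z=y$ and $\pi\mu_0=\pi\mu_1=\xi$.

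Define $\rho^\epsilon$ and $\rho^0$ as in Section B.3, with the generation-$l$ cubes of the Cantor construction in place of dyadic cubes. Then (B.8) holds with $\Omega=\operatorname{supp}\xi$. The lower bound of Section B.3 and the proof of Theorem 4.1(c) apply without change. ∎
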